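# The Communication Cost of Distributed Subspace Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer subspace segmentation gives every worker a block of $l$ datapoints and a copy of the whole dictionary. We ask how many bits are needed when the worker only has to label its block. Suppose that a server knows $k$ orthogonal subspaces of dimension $d$ and total rank $r=kd$, and that the two machines share random coins. We prove that labeling 90% of a worst-case block takes
$$\min\{\,l\sqrt d,\ \sqrt{lr},\ r\,\}$$
bits, up to a factor $O(\log k)$. The upper bound uses one message in each direction. It extends to well-conditioned independent subspaces, small relative noise and arbitrary outliers. The lower bound allows any number of rounds. For $k\le l\le r$ we also determine, up to the same factor, the trade-off between upload and download when the upload is the smaller of the two. The case of one point and two subspaces is the Vector-in-Subspace problem, whose communication complexity was settled only recently. Our proof bounds the *information* that each party must reveal in that problem. It does so through a general theorem that derives interactive lower bounds from inequalities about a single message.

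## 1 Introduction

Many collections of images and motion trajectories are well described by a union of low-dimensional subspaces. *Subspace segmentation* assigns each datapoint to the subspace that generated it. A standard method is low-rank representation (LRR) [15], which expresses a data matrix $M$ in terms of its own columns. To parallelize LRR, Talwalkar, Mackey, Mu, Chang and Jordan [18] split $M$ into blocks of $l$ columns. In their algorithm, DFC-LRR, the worker holding a block $C$ solves
$$\min_{Z,E}\ \|Z\|_*+\lambda\|E\|_{2,1}\qquad\text{subject to}\quad C=MZ+E. \tag{1}$$

These subproblems run independently, but each one contains $M$, so the dictionary must reach every worker. A small block cannot always serve as its own dictionary. If its columns are orthonormal, for example, nothing in the block indicates which of them belong together.

The authors of [18] observed that segmentation is a more modest goal than matrix recovery, and they used this to shrink their subproblems. We ask how far the same observation reduces communication. Tight communication bounds are known for distributed PCA, where the cost grows with the product of rank and ambient dimension [4], and for several graph and geometric clustering problems [6]. For assigning points to subspaces, the closest results concern one point and two orthogonal $d$-dimensional subspaces. This is the *Vector-in-Subspace* problem. Raz [17] solved it with $O(\sqrt d)$ bits, and Klartag and Regev [12] proved that $\Omega(d^{1/3})$ bits are needed. Grupel [8] obtained $\Omega(\sqrt d)$ for a restricted class of protocols, and Wang [19] recently obtained it for all protocols.

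These results do not determine the cost of a block. All of its columns are tested against the same subspaces, so one message may serve many columns. We show that such sharing is possible and find its limit. We make three contributions.

**Algorithm:** The worker sends a sketch of a random combination of its columns. The server flips the signs of that vector's components in the subspaces and returns a sketch of the result. A few such probes label most of the block. For a fixed number of well-conditioned subspaces and $l\le r$, the cost is $O(\sqrt{lr})$ bits, whatever the ambient dimension.

**Analysis:** Any protocol that uploads $a$ bits, downloads $b$ bits and labels 90% of every block must satisfy $(l+a)(a+b)=\Omega(l\min\{ld,r\})$. This holds even for orthogonal subspaces without noise or outliers. Communication bounds for single columns cannot simply be added, so we prove an information bound, separately for the two directions and with no dependence on the number of rounds. In particular, Vector-in-Subspace has information complexity $\Omega(\sqrt d)$. The best earlier bound that we know of is $\Omega(d^{1/3})$ [11].

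**Applications:** Up to a factor $O(\log k)$, we obtain the cost of one worker for every block size and the cost of $t$ workers attached to one server. We also obtain the upload–download trade-off for $k\le l\le r$ and $a\le b$.

Section 2 defines the model and the protocol. Section 3 states the guarantees, Section 4 derives their consequences, and Section 5 lists what remains open. The proofs are in the appendices.

**Notation** We write $|x|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The orthogonal projection onto the column space of $C$ is $P_C$. A *Gaussian matrix* has independent $N(0,1)$ entries, and a *frame* is a matrix with orthonormal columns. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ use natural logarithms, and $\mathrm{TV}$ is total variation distance. A variable is *generated from* $X$ if it is a function of $X$ and fresh randomness. Unspecified constants are absolute.

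## 2 Low-Communication Segmentation

### 2.1 The Block Segmentation Problem

A server knows independent $d$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_k$ of $\mathbb R^m$, where $k\ge2$ and $r=kd\le m$. A worker holds a block $C\in\mathbb R^{m\times l}$ of unit columns and must output a label in $\{1,\dots,k\}$ for each. Granting the server the exact subspaces only strengthens our lower bound. For the upper bound it is an assumption, which holds, for example, once the server has segmented a clean sample that spans each subspace.

The parties may use shared and private coins and may interact for any number of rounds. Their strategies are measurable, and the next speaker is determined by the transcript and the shared coins. The *upload* is the expected number of bits sent by the worker. The *download* is the expected number sent by the server.

We call an input *clean* if the subspaces are mutually orthogonal and every column lies in one of them. A protocol is *accurate* if, on every clean input, the expected fraction of mislabeled columns is at most $1/10$.

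### 2.2 Probe-Flip-Read

Let $U=[U_1,\dots,U_k]$ collect orthonormal bases of the subspaces. Put $P_i=UJ_iU^+$, where $J_i$ is the diagonal projection onto the $i$th group of $d$ coordinates. Then $P_i$ fixes $\mathcal S_i$ and annihilates the other subspaces. For a unit vector $x$ in one of the subspaces, $x^\top P_ix$ equals $1$ for the correct label and $0$ for the others. The protocol estimates these scores for all columns at once.

Vectors are transmitted by a quantized random projection, in the spirit of [13]. In $\mathrm{Sketch}(y;\Delta,q)$, the parties share independent vectors $h_1,\dots,h_q\sim N(0,I_m)$. The sender rounds each $\langle h_j,y\rangle/\Delta$ randomly and without bias to an adjacent integer $N_j$, and sends it in signed unary. The receiver forms $\hat y=(\Delta/q)\sum_jN_jh_j$.

Fix an integer $p$ with $l\le p\le r$, and let $\kappa$ be a known bound on the condition number of $U$.

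**P step - Probe the block:** The worker draws $u\sim N(0,P_C)$ and sends $\mathrm{Sketch}(u;\sqrt l,p)$. The server obtains $\hat u$.

**F step - Flip the subspace components:** Using shared random signs $\sigma_1,\dots,\sigma_k$, the server sets $R=\sum_i\sigma_iP_i$ and $v=R\hat u$. It sends $\mathrm{Sketch}\big(v;\kappa\sqrt{5lr/p},\lceil lr/p\rceil\big)$. The worker obtains $\hat v$.

**R step - Read off the scores:** For every column $x$ and label $i$, the worker records
$$\xi_{x,i}=\sigma_i\langle x,u\rangle\langle x,\hat v\rangle .$$
This is a variant of the stochastic estimator for the diagonal of a matrix [3].

> **Algorithm 1** Probe-Flip-Read
>
> **Input:** block $C$, subspaces $\mathcal S_1,\dots,\mathcal S_k$, parameters $p,\kappa,\delta$
>
> 1. Run $O(\kappa^2\log(k/\delta))$ independent copies of the three steps in parallel.
> 2. For each $x$ and $i$, take a median of means of the copies of $\xi_{x,i}$.
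> 3. Give $x$ the label with the largest estimate.

**Runtime:** Once $U^+$ and an orthonormal basis for the block are available, each copy takes $O(mr+kl)$ arithmetic operations. All copies fit into one message in each direction.

## 3 Theoretical Analysis

### 3.1 Conditions for Correctness

The upper bound places no condition on how the columns are distributed within the subspaces.

**Definition 1 (Conditioning).** The subspaces are *$\kappa$-conditioned* if $\|U\|\,\|U^+\|\le\kappa$. A unit vector is *near* $\mathcal S_i$ if its distance from $\mathcal S_i$ is at most $1/(8\kappa)$.

Orthogonal subspaces are $1$-conditioned. For comparison, we recall what is known for a single column. Our proofs do not use this result.

**Theorem 1 ([17, 19]).** *For clean inputs with $k=2$, $l=1$ and $m=2d$, finding the label with error probability at most $1/3$ takes $\Theta(\sqrt d)$ bits.*

**Theorem 2.** *Let the subspaces be $\kappa$-conditioned, let $C$ be any block of $l$ unit columns, and put $\Lambda=\kappa^2\log(k/\delta)$ with $0<\delta<1/2$. Each of the following costs is attained by a protocol with at most one message in each direction, in which each column that is near a subspace receives its label with probability at least $1-\delta$:*

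*(a) upload $O(\Lambda p)$ and download $O(\Lambda\, lr/p)$, for any integer $p$ with $l\le p\le r$;*

*(b) no upload and download $O(\Lambda r)$;*

*(c) upload $O(\Lambda\, l\sqrt d)$ and download $O(l\log k)$.*

The other columns may be arbitrary outliers, in any number. Taking $\delta=1/(10l)$ labels all near columns correctly with probability at least $9/10$. Part (a) is Algorithm 1. Parts (b) and (c) are simpler protocols for large and small blocks, and (c) treats the columns one at a time, as in [17].

### 3.2 A Lower Bound for All Protocols

Our main result limits what any amount of interaction can achieve.

**Theorem 3.** *There is a constant $c>0$ with the following property. For all $k\ge2$, $d,l\ge1$ and $m\ge r=kd$, there is a distribution on clean inputs under which every protocol with upload $a$, download $b$ and expected mislabeled fraction at most $1/10$ satisfies*
$$(l+a)(a+b)\ \ge\ c\,l\,\min\{ld,\ r\}. \tag{2}$$

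For $k=2$ and $l=1$ this recovers the lower bound of Theorem 1. Even there it says more: a worker that uploads $a\ll\sqrt d$ bits must download $\Omega(d/(1+a))$.

### 3.3 From One Message to Many

Theorem 3 rests on a statement about the constraint in (1). If little information is exchanged, a worker cannot tell a combination of dictionary columns from an unrelated vector.

For random inputs $(X,Y)$ and a transcript $\Pi$, write $\mathbb P$ for their joint law. Write $\mathbb Q$ for the law when the same protocol runs on independent inputs with the same marginals.

**Theorem 4.** *Let $Y=G$ be an $m\times D$ Gaussian matrix, and let $X=Gw$ for an independent uniform unit vector $w$. Suppose that a private-coin protocol of bounded length satisfies $I(\Pi;X\mid Y)\le\alpha$ and $I(\Pi;Y\mid X)\le\beta$ under $\mathbb P$. Then*
$$\mathrm{TV}(\mathbb P_{X\Pi},\mathbb Q_{X\Pi})=O\!\left(\Big(\frac{(1+\alpha)(1+\alpha+\beta)}{D}\Big)^{1/20}\right).$$

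Examining transcripts one at a time meets a barrier at $D^{1/3}$, because spherical caps give biased rectangles at that scale [12]. We instead place auxiliary variables between the two inputs.

**Definition 2 (Buffer).** A random variable $V$ is an *$(S,T,\varepsilon)$-buffer for $X$* if $X$ and $Y$ are independent given $V$ and the following hold for every finite-valued message $Z$. Here $q$ denotes an arbitrary probability law or kernel.

* **(B1)** If $Z$ is generated from $X$ and $\Pr(Z=z\mid x)\le e^{3S}q(z)$ for all $z,x$, then $I(Z;V)\le\varepsilon S$.
* **(B2)** If $Z$ is generated from $(X,Y)$ and $\Pr(Z=z\mid x,y)\le e^{3T}q(z\mid x)$ for all $z,x,y$, then $I(Z;V\mid X)\le\varepsilon$.

Buffers for $Y$ are defined by exchanging $X$ and $Y$.

By (B1), the buffer loses most of what a short message says about $X$. By (B2), it is little better than $X$ at predicting a short message from the other side. Neither condition involves interaction.

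**Theorem 5.** *Let $0<\varepsilon\le1$ and $S,T\ge1/\varepsilon$. Suppose that $Y$ has a $(T,S,\varepsilon)$-buffer, and that $X$ has an $(S,T,\varepsilon)$-buffer $V$ with*
$$\operatorname{Var}\mathbb E[\varphi(X)\mid V]\le\tfrac12\operatorname{Var}\varphi(X)\quad\text{for all bounded }\varphi. \tag{3}$$
*Then every private-coin protocol of bounded length with $I(\Pi;X\mid Y)\le\varepsilon S$ and $I(\Pi;Y\mid X)\le\varepsilon T$ satisfies $\mathrm{TV}(\mathbb P_{X\Pi},\mathbb Q_{X\Pi})=O(\varepsilon^{1/4})$. The implied constant does not depend on the length.*

In the proof, each party sends extra bits until an approximate form of (3) holds for its posterior. Together with (B2), this makes the other party's next message almost independent of its input. Condition (B1) shows that the extra bits are cheap.

The device of inserting clean-up messages is due to Girish, Sinha, Tal and Wu [7], who use it to control low-order moments. Our clean-up controls all functions of the input, relative to a buffer. Hadar, Liu, Polyanskiy and Shayevitz [9] also track what each message says about the listener's input. They bound it by tensorizing over independent coordinates, a role that the buffers take over here.

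## 4 Applications

Write $\Phi=\min\{l\sqrt d,\sqrt{lr},r\}$, so that
$$\Phi=\begin{cases}l\sqrt d,& l\le k,\\ \sqrt{lr},& k\le l\le r,\\ r,& l\ge r.\end{cases}$$
Costs in this section are maximized over clean inputs.

### 4.1 One Worker

**Corollary 6.** *The least total communication of an accurate protocol is $\Omega(\Phi)$ and $O(\Phi\log k)$.*

*Proof.* For the upper bound, use the appropriate part of Theorem 2, with $p=\lceil\sqrt{lr}\rceil$ in part (a). If $a+b\ge l$, then (2) gives $2(a+b)^2\ge c\,l\min\{ld,r\}$. If $a+b<l$, it gives $2(a+b)\ge c\min\{ld,r\}$. In both cases $a+b=\Omega(\Phi)$. ∎

For example, take two subspaces and $l=\sqrt d$. Treating the columns separately costs order $d$ bits, and so does the best protocol without upload. The optimum has order $d^{3/4}$.

**Corollary 7.** *Let $k\le l\le r$ and $a\le b$. An accurate protocol with upload at most $a$ and download at most $b$ requires $(l+a)b=\Omega(lr)$. Conversely, if $(l+a)b\ge lr$, then upload $O(a\log k)$ and download $O(b\log k)$ suffice.*

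*Proof.* Necessity follows from (2). If $a<l$ or $a>r$, then $b\ge r/2$ and Theorem 2(b) applies. Otherwise use Theorem 2(a) with $p=\lfloor a\rfloor$. ∎

### 4.2 Many Workers

Suppose that $t$ workers each hold $l$ columns and communicate with the server over private links. On each link, the next speaker is determined by that link's history and the shared coins.

**Corollary 8.** *If every worker must be accurate, the least total communication is $\Omega(t\Phi)$ and $O(t\Phi\log k)$.*

*Proof.* For the upper bound, run the one-worker protocol on each link. For the lower bound, draw the subspaces from the distribution of Theorem 3 and draw the blocks independently given the subspaces. For any one link, the server can simulate all other workers with private coins. Hence every link carries $\Omega(\Phi)$ bits in expectation under this one distribution. ∎

For fixed $k$ and $k\le n/t\le r$, segmenting $n$ points on $t$ workers therefore costs $\Theta(\sqrt{nrt})$ bits.

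## 5 Conclusion

A worker that only has to label its columns needs far less than the dictionary. For a fixed number of orthogonal subspaces known to the server, the worst-case cost is $\Theta(\sqrt{lr})$ bits until the block size reaches the rank, and $\Theta(r)$ afterwards. Two messages achieve this.

We have not closed the factor $\log k$, determined the dependence on $\kappa$, or found the trade-off when the upload exceeds the download. Our lower bound also concerns worst-case blocks. A block sampled at random from a large dataset may contain dependencies that make it cheaper to label.

## References

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

[2] B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. *SIAM J. Comput.*, 2013.

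[3] C. Bekas, E. Kokiopoulou, and Y. Saad. An estimator for the diagonal of a matrix. *Appl. Numer. Math.*, 2007.

[4] C. Boutsidis, D. P. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. In *STOC*, 2016.

[5] M. Braverman and A. Rao. Information equals amortized communication. In *FOCS*, 2011.

[6] J. Chen, H. Sun, D. P. Woodruff, and Q. Zhang. Communication-optimal distributed clustering. In *NIPS*, 2016.

[7] U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. In *FOCS*, 2023.

[8] U. Grupel. Sampling on the sphere by mutually orthogonal subspaces. In *SODA*, 2017.

[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[10] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *RANDOM*, 2009.

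[11] I. Kerenidis, S. Laplante, V. Lerays, J. Roland, and D. Xiao. Lower bounds on information complexity via zero-communication protocols and applications. In *FOCS*, 2012.

[12] B. Klartag and O. Regev. Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640; *STOC*, 2011.

[13] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.

[14] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[15] G. Liu, Z. Lin, and Y. Yu. Robust subspace segmentation by low-rank representation. In *ICML*, 2010.

[16] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[17] R. Raz. Exponential separation of quantum and classical communication complexity. In *STOC*, 1999.

[18] A. Talwalkar, L. Mackey, Y. Mu, S.-F. Chang, and M. I. Jordan. Distributed low-rank subspace segmentation. In *ICCV*, 2013. arXiv:1304.5583.

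[19] C. Wang. Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052, 2026.

## A Proof of Theorem 2

**Lemma 9.** *$\mathrm{Sketch}(y;\Delta,q)$ uses at most $q(2+|y|/\Delta)$ bits in expectation, and*
$$\mathbb E\hat y=y,\qquad \operatorname{Cov}\hat y\preceq\frac{3|y|^2+\Delta^2}{q}\,I.$$

*Proof.* Sending $N_j$ takes at most $|N_j|+2$ bits, and $\mathbb E|N_j|=\mathbb E|\langle h_j,y\rangle|/\Delta\le|y|/\Delta$. Unbiased rounding gives $\mathbb E\hat y=y$ and $\mathbb E[\Delta^2N_j^2\mid h_j]\le\langle h_j,y\rangle^2+\Delta^2$. Finally, $\mathbb E\langle h_j,y\rangle^2\langle h_j,x\rangle^2\le3|y|^2$ for every unit vector $x$. ∎

The matrices $P_i$ and $R$ have spectral norm at most $\kappa$, and their ranks are $d$ and $r$. Let $x$ be near $\mathcal S_i$, and write $x=y+e$ with $y\in\mathcal S_i$ and $e\perp\mathcal S_i$. Then
$$x^\top P_ix=|y|^2+x^\top P_ie\ge1-\tfrac1{64}-\tfrac18,\qquad x^\top P_jx\le\tfrac18\quad(j\ne i).$$
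It therefore suffices to estimate all $k$ scores to within $1/4$. Given an unbiased estimator with second moment $O(\kappa^2)$, a median of means of $O(\Lambda)$ copies does so with probability $1-\delta$. We give such an estimator for each part.

**Part (a).** By Lemma 9, $\mathbb E\hat u\hat u^\top\preceq P_C+(4l/p)I$. Since $p\le r$, this gives $\mathbb E|v|^2\le5\kappa^2lr/p$. The two sketches thus use $O(p)$ and $O(q)$ bits, where $q=\lceil lr/p\rceil\ge l$. Since $P_Cx=x$,
$$\mathbb E\xi_{x,i}=\mathbb E\,\sigma_i\,x^\top RP_Cx=x^\top P_ix .$$
Put $\gamma=(3|u|^2+l)/p$. Two applications of Lemma 9 give
$$\mathbb E\big[\langle x,\hat v\rangle^2\mid u,\sigma\big]\le\langle R^\top x,u\rangle^2+\kappa^2\gamma+\frac{3\kappa^2(|u|^2+r\gamma)+5\kappa^2lr/p}{q}.$$
Multiply by $\langle x,u\rangle^2$, and use $\mathbb E\langle x,u\rangle^2\langle y,u\rangle^2\le3|y|^2$ and $\mathbb E\langle x,u\rangle^2|u|^2\le3l$. The result is $\mathbb E\xi_{x,i}^2\le57\kappa^2$.

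**Part (b).** Let $u\sim N(0,I_m)$ come from the shared coins, and let the server send $\mathrm{Sketch}(Ru;\kappa\sqrt r,r)$. The same statistic is unbiased, and the same calculation bounds its second moment by $13\kappa^2$.

**Part (c).** For each column, the worker sends two independent copies of $\mathrm{Sketch}(x;1,q)$ with $q=\lceil\sqrt d\rceil$. The server computes $\hat x^\top P_i\hat x'$, which has mean $x^\top P_ix$. Since $\mathbb E\hat x\hat x^\top\preceq xx^\top+(4/q)I$, its second moment is at most $\kappa^2(1+8/q+16d/q^2)\le25\kappa^2$. The server combines the repetitions and returns the labels. ∎

## B Proof of Theorem 3

We first derive an information bound for one column from Theorem 4, which is proved in Appendix C. We then place many such columns in one block. All information quantities in this appendix are conditioned on the shared coins.

### B.1 One Column

A *gadget of dimension $D$* consists of a uniformly random $D$-dimensional subspace $F\subset\mathbb R^{2D}$, an independent fair bit $z$, and a unit vector $x$. The vector is uniform in $F$ if $z=0$ and uniform in $F^\perp$ if $z=1$. Thus $z$ is independent of $x$ and is a function of $(x,F)$. The worker holds $x$ and the server holds $F$.

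**Lemma 10.** *Suppose that a protocol of bounded length lets the worker guess $z$ with error probability at most $1/4$, and that $I(\Pi;x\mid F)\le\alpha$ and $I(\Pi;F\mid x)\le\beta$. Then $(1+\alpha)(1+\alpha+\beta)=\Omega(D)$.*

*Proof.* Since $\frac58+\frac16+\frac16<1$, Markov's inequality lets us fix the shared coins so that the error is at most $2/5$ and the information costs are at most $6\alpha$ and $6\beta$. Because $z$ is a function of $(x,F)$, conditioning on it does not increase either cost on average. For each value of $z$, the costs are therefore at most $12\alpha$ and $12\beta$.

Take $(X,G)$ as in Theorem 4 with $m=2D$, and let $F_G$ be the column space of $G$. By rotation invariance, $(X/|X|,F_G)$ has the law of $(x,F)$ given $z=0$. Similarly, $(X/|X|,F_G^\perp)$ has its law given $z=1$. This gives two protocols on $(X,G)$. Their costs are no larger, since for each fixed $z$,
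$$I(\Pi;X\mid G)=H(\Pi\mid G)-H(\Pi\mid x,F)\le I(\Pi;x\mid F),$$
and likewise in the other direction. When $X$ and $G$ are independent, the two protocols produce the same law of $(x,\Pi)$.

The worker's guess is generated from $(x,\Pi)$. The laws of $(x,\Pi)$ given $z=0$ and $z=1$ must therefore be at distance at least $1/5$. One of them is at distance at least $1/10$ from the common independent law, and Theorem 4 gives the claim. ∎

### B.2 The Hard Distribution

Set
$$N=\min\{l,\lfloor k/2\rfloor d\},\qquad g=\big\lceil N/\lfloor k/2\rfloor\big\rceil\le d,\qquad D=\lfloor d/g\rfloor .$$
Since $\lfloor k/2\rfloor\ge k/3$, we have $N\ge\min\{l,r/3\}$ and $g\le4\max\{1,N/k\}$. As $D\ge d/(2g)$,
$$ND\ge\min\{ld,r\}/24. \tag{4}$$

Draw $N$ independent gadgets $(x_j,F_j,z_j)$ of dimension $D$ on disjoint sets of coordinates. Assign them to the label pairs $(1,2),(3,4),\dots$, with at most $g$ gadgets per pair. For a gadget assigned to $(2i-1,2i)$, include $F_j$ in $\mathcal S_{2i-1}$ and its complement within the gadget in $\mathcal S_{2i}$. Add unused coordinate directions until every subspace has dimension $d$.

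The block lists $x_1,\dots,x_N$ in a fixed pattern, each at least $\lfloor l/N\rfloor\ge l/(2N)$ times. This input is clean.

### B.3 Summing over Columns

Consider a protocol as in Theorem 3. The worker guesses $z_j$ from the label of a random copy of $x_j$. Averaged over $j$, the error is at most $1/5$. Truncating the protocol after sufficiently many bits makes its length bounded and keeps this error below $1/4$.

Write $\mathbf x,\mathbf F,\mathbf z$ for the full lists. Given a party's own input, its own bits carry no information about the other input. The chain rule therefore gives
$$I(\Pi;\mathbf x\mid\mathbf F)\le a\log2,\qquad I(\Pi;\mathbf F\mid\mathbf x)\le b\log2 .$$
The fair bits $\mathbf z$ are independent of $\mathbf x$, and $I(\Pi;\mathbf z\mid\mathbf x)\le b\log 2$. With $h_2$ the binary entropy in bits, Fano's inequality yields
$$b\ge N\big(1-h_2(1/4)\big)\ge N/6. \tag{5}$$

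We now use the embedding of [2, 5]. Given one gadget, the parties choose a shared uniform index $j$ and place the gadget there. They draw $x_{<j}$ and $F_{>j}$ with shared coins. The worker privately draws $x_{>j}$ given $F_{>j}$, and the server privately draws $F_{<j}$ given $x_{<j}$. They then run the block protocol, whose input has the correct law.

Since $x_j$ is independent of $F_{<j}$ given $(x_{<j},F_{\ge j})$, the worker's information cost is
$$\frac1N\sum_jI(\Pi;x_j\mid x_{<j},F_{\ge j})\le\frac1N\sum_jI(\Pi;x_j\mid x_{<j},\mathbf F)\le\frac aN .$$
In the same way, the server's cost is at most $\frac1N\sum_jI(\Pi;F_j\mid\mathbf x,F_{>j})\le b/N$.

Lemma 10 now gives $(N+a)(N+a+b)=\Omega(N^2D)$. By (4) and (5),
$$(N+a)(a+b)=\Omega\big(N\min\{ld,r\}\big).$$
If $N=l$, this is (2). Otherwise $N\ge r/3$, and (5) alone gives $(l+a)(a+b)\ge lr/18$. ∎

## C Proof of Theorem 4

We prove two inequalities for a single message and use them to build the buffers required by Theorem 5.

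### C.1 Two One-Way Inequalities

The first is a weak Gaussian counterpart of the sampling theorems of [12, 17]. It uses two classical facts.

* If $y,y'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $\mathbb Ef(y)f(y')\le\|f\|_{1+|\rho|}^2$ for $f\ge0$ [16].
* If $\phi$ is $1$-Lipschitz on the unit sphere of $\mathbb R^s$ with $s\ge2$, then $\log\mathbb Ee^{\theta\phi}\le\theta\,\mathbb E\phi+O(\theta^2/s)$ [14].

**Lemma 11.** *Let $\Gamma$ be a Gaussian matrix with $s\ge2$ columns, and let $y=\Gamma v$ for an independent uniform unit vector $v$. Let a finite-valued $Z$ be generated from $y$ with $\Pr(Z=z\mid y)\le e^\lambda q(z)$, where $\lambda\ge1$ and $q$ is a probability law. Then*
$$I(Z;\Gamma)=O\big(\lambda/\sqrt s+\lambda^2/s\big).$$

*Proof.* Let $p$ be the law of $Z$. The function $f_z(y)=\Pr(Z=z\mid y)/p(z)$ has mean $1$ and is at most $e^{\lambda_z}$, where $\lambda_z=\lambda+\log(q(z)/p(z))\ge0$. Given $Z=z$, the law of $\Gamma$ has density $\mathbb E_vf_z(\Gamma v)$ with respect to its prior.

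Let $v'$ be an independent copy of $v$, and put $\rho=\langle v,v'\rangle$, so that $\mathbb E|\rho|\le s^{-1/2}$. By Jensen's inequality and the two facts above, the divergence of the posterior from the prior is at most
$$\log\mathbb E\,f_z(\Gamma v)f_z(\Gamma v')\le\log\mathbb E\,e^{2\lambda_z|\rho|}=O\big(\lambda_z/\sqrt s+\lambda_z^2/s\big).$$
Markov's inequality gives $\Pr(\lambda_Z>\lambda+\theta)\le e^{-\theta}$. Averaging over $z$ completes the proof. ∎

**Lemma 12.** *Let $G$ be a Gaussian matrix with $D$ columns, and let $O$ be a uniform $D\times s$ frame independent of $(G,Z)$. Then $I(Z;GO\mid O)\le(2s/D)\,I(Z;G)$.*

*Proof.* Take $\lfloor D/s\rfloor\ge D/(2s)$ disjoint groups $O_1,O_2,\dots$ of $s$ columns from a uniform orthogonal matrix independent of $(G,Z)$. Each group has the law of $O$. Given the orthogonal matrix, the $GO_i$ are independent. Hence $\sum_iI(Z;GO_i\mid O_i)\le I(Z;G)$. ∎

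### C.2 Constructing the Buffers

Define $\varepsilon$ by
$$(1+\alpha)(1+\alpha+\beta)=c_0\varepsilon^5D,$$
where $c_0$ is a small constant. We may assume $\varepsilon\le1$, since the theorem is otherwise trivial. Put $S=(1+\alpha)/\varepsilon$ and $T=(1+\beta)/\varepsilon$. Both $ST$ and $S^2$ are at most $c_0\varepsilon^3D$.

**A buffer for $X$.** Let $s=\lceil c_1S/\varepsilon\rceil$ for a large constant $c_1$, chosen before $c_0$. Draw $w$ as $Ov$, where $O$ is a uniform $D\times s$ frame and $v$ is an independent uniform unit vector. Set $V=GO$. Then $V$ is a Gaussian matrix, $X=Vv$, and $v$ is independent of $(G,V)$. So $X$ and $Y$ are independent given $V$.

Lemma 11 gives (B1), because $s\ge c_1S/\varepsilon\ge c_1/\varepsilon^2$. For (3), the Hermite expansion of $\varphi$ gives
$$\operatorname{Var}\mathbb E[\varphi(X)\mid V]=\operatorname{Cov}\big(\varphi(Vv),\varphi(Vv')\big)\le\mathbb E|\langle v,v'\rangle|\operatorname{Var}\varphi(X)\le s^{-1/2}\operatorname{Var}\varphi(X).$$

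For (B2), generate the same variables in another order. Draw $w$, then a uniform frame $O'$ of $s-1$ vectors in $w^\perp$, then an independent uniform $s\times s$ orthogonal matrix $\Omega$. Set $O=[w,O']\Omega$ and $v=\Omega^\top e_1$. Then $V=[X,GO']\Omega$, and $GO'$ is independent of $(X,w,O')$. It follows that
$$I(Z;V\mid X)\le I(Z;GO'\mid X)\le I(Z;GO'\mid X,w,O').$$
Given $(X,w)$, the restriction of $G$ to $w^\perp$ is a Gaussian matrix with $D-1$ columns. The hypothesis of (B2) implies $I(Z;G\mid X,w)\le3T$. Lemma 12 therefore bounds the last expression by $6sT/D\le\varepsilon$.

**A buffer for $Y$.** Let $s'=\lfloor\varepsilon D/6\rfloor$, which is at least $\max\{2,\varepsilon D/12\}$. This time draw $w$ as $\Gamma v/|\Gamma v|$, where $\Gamma$ is a $D\times s'$ Gaussian matrix and $v$ is an independent uniform unit vector. Set $W=(G\Gamma,\Gamma^\top\Gamma)$. Then $X$ is a function of $(W,v)$, and $v$ is independent of $(G,\Gamma)$. So $X$ and $Y$ are independent given $W$.

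In (B1), the message is generated from $G$ and satisfies $I(Z;G)\le3T$. Given $\Gamma$, the matrix $G\Gamma$ is equivalent to the restriction of $G$ to a uniformly random $s'$-dimensional subspace. By Lemma 12,
$$I(Z;W)\le I(Z;G\Gamma\mid\Gamma)\le6s'T/D\le\varepsilon T .$$
In (B2), once $G$ is fixed, the message is generated from $\Gamma v$. By Lemma 11 with $\lambda=3S$,
$$I(Z;W\mid G)\le I(Z;\Gamma\mid G)=O\big(S/\sqrt{s'}+S^2/s'\big),$$
which is at most $\varepsilon$ for small $c_0$.

Since $\alpha\le\varepsilon S$ and $\beta\le\varepsilon T$, Theorem 5 gives the bound $O(\varepsilon^{1/4})$. ∎

## D Proof of Theorem 5

Call the holder of $X$ Alice and the holder of $Y$ Bob. We may assume that $\varepsilon$ is below a small constant. We will modify the protocol, show that each party can be replaced by a simulator that has no input, and then combine the two simulations.

### D.1 Preliminaries

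We use three standard facts.

* A nonnegative martingale of mean $1$ ever exceeds $\theta$ with probability at most $1/\theta$ (Ville's inequality).
* If $\mathbb Ee^{-L}\le1$, then $\mathbb EL_+\le\mathbb EL+1$.
* Probability vectors satisfy $|\sqrt p-\sqrt q|^2\le\mathrm{KL}(p\,\|\,q)$, with square roots taken entrywise.

We also need a weak chain rule for Hellinger distance; compare [10].

**Lemma 13.** *Let two laws of $(Z_0,\dots,Z_n)$ agree on $Z_0$. For $t\ge1$, let $Z_t$ be finite-valued, with conditional laws $p_t$ and $p_t'$ given the past. If $\mathbb E\sum_t|\sqrt{p_t}-\sqrt{p_t'}|^2\le\eta\le1$ under the first law, then the total variation distance is at most $5\sqrt\eta$.*

*Proof.* Work under the first law, and put $R_t=\prod_{j\le t}\sqrt{p_j'(Z_j)/p_j(Z_j)}$. Let $\nu$ be the first time that $R_t>2$, or $n$ if there is none. Then $\mathbb ER_\nu^2\le1$ and
$$1-\mathbb ER_\nu=\tfrac12\,\mathbb E\sum_{t\le\nu}R_{t-1}\big|\sqrt{p_t}-\sqrt{p_t'}\big|^2\le\eta .$$
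Hence $\mathbb E(1-R_\nu)^2\le2\eta$. The distance equals
$$\mathbb E(1-R_n^2)_+\le\Pr(R_\nu>2)+2\,\mathbb E|1-R_\nu|\le2\eta+2\sqrt{2\eta}.\qquad∎$$

A private-coin protocol is specified by the law of each bit given the speaker's input and the past. The probability of a partial transcript $\pi$ on inputs $(x,y)$ thus factors as $A_\pi(x)B_\pi(y)$. In particular, $X$ and $Y$ remain independent given $V$ and $\pi$.

As in [2], we may assume that every bit is *weak*, meaning that its conditional probabilities lie in $[1/3,2/3]$. To see this, first pad the protocol so that its length and order of speakers are fixed. Let the speaker draw each bit privately and send $h$ copies, each flipped independently with probability $1/3$. Both parties continue with the majority value.

As $h\to\infty$, the decoded transcript agrees with the original one with probability tending to $1$, uniformly over inputs. The copies of one of Alice's bits $U$ contribute at most
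$$H(U\mid Y,\text{decoded past})-H(U\mid X,\text{decoded past})$$
to her information cost. This tends to the bit's original contribution, and the same holds for Bob. Finally, insert fair bits so that the speakers alternate, starting with Bob.

It therefore suffices to treat an alternating protocol of $n$ weak bits with information costs at most $2\varepsilon S$ and $2\varepsilon T$. We call it the *base protocol*.

### D.2 The Modified Protocol

The modified protocol has $n$ phases. In phase $t$, the speaker sends the $t$th base bit followed by $n_t$ *cleaning bits*. Set $n_n=0$ and define, for $t=n-1,\dots,1$,
$$\zeta_t=\frac{\varepsilon}{n}\,2^{-1-n_{t+1}},\qquad n_t=\Big\lceil\frac{5n(S+T+1)}{\varepsilon\zeta_t}\Big\rceil .$$

We describe Alice's rules by recursion on the partial transcript $\pi$. Bob's rules are the same, with $Y$, his buffer and $T$ in place of $X$, $V$ and $S$. A subscript $\pi$ denotes conditioning on $\pi$ in the modified protocol under $\mathbb P$.

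**Active inputs.** Alice keeps two counters, $L^{\rm b}$ for base bits and $L^{\rm c}$ for cleaning bits, both initially zero. She is *active* while both are at most $S$. Let $\mathcal A_\pi$ be the event, determined by $X$, that she is active at $\pi$.

When she speaks at $\pi$, she has an intended weak law $\psi(u\mid x)$ for the bit. For a base bit, this is the base protocol's law given the base bits in $\pi$. Put
$$p(u\mid\pi)=\mathbb E_\pi[\psi(u\mid X)\mid\mathcal A_\pi].$$
Here and below, a law conditioned on a null event is taken to be uniform. If she is active, Alice draws $u$ from $\psi$ and adds $\log(\psi(u\mid X)/p(u\mid\pi))$ to the relevant counter. If she is inactive, she draws $u$ from $p$ and leaves the counters unchanged. She does not announce that she has become inactive.

The law of her bit given $\pi$ is therefore exactly $p(\cdot\mid\pi)$. Each counter stays at most $S+\log2$. Let $p_A(\pi)$ be the product of the terms $p(u\mid\cdot)$ over her bits, and define $p_B$ likewise for Bob. In the modified protocol,
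$$A_\pi(x)\le e^{3S}p_A(\pi),\qquad B_\pi(y)\le e^{3T}p_B(\pi). \tag{6}$$

**Cleaning.** For a function $\varphi$ with values in $[0,1]$, define
$$\operatorname{var}_\pi\varphi=\min_{c\in\mathbb R}\mathbb E_\pi\big[1_{\mathcal A_\pi}(\varphi(X)-c)^2\big],\qquad \operatorname{res}_\pi\varphi=\min_g\mathbb E_\pi\big[1_{\mathcal A_\pi}(\varphi(X)-g(V))^2\big].$$
In Alice's phase $t$, call $\pi$ *regular* if
$$\operatorname{var}_\pi\varphi\le2\operatorname{res}_\pi\varphi+\zeta_t\quad\text{for all such }\varphi. \tag{7}$$
If $\pi$ is regular, her cleaning bit is a fair coin, which preserves regularity. Otherwise she fixes a function $\varphi$ that violates (7) and uses $\psi(1\mid x)=(1+\varphi(x))/3$.

For Bernoulli laws with parameters $\theta,\theta'\in[1/3,2/3]$,
$$2(\theta-\theta')^2\le\mathrm{KL}(\theta\,\|\,\theta')\le\tfrac92(\theta-\theta')^2. \tag{8}$$
A cleaning bit sent at an irregular $\pi$ thus raises $L^{\rm c}$, in expectation, by between $\frac29\operatorname{var}_\pi\varphi$ and $\frac12\operatorname{var}_\pi\varphi$. This is at least $2\zeta_t/9$.

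The counter never exceeds $S+1$, and all its expected increments are nonnegative. Hence phase $t$ has at most $5(S+1)/\zeta_t$ such bits in expectation. If the phase ends at an irregular transcript, then all $n_t$ of its cleaning bits were of this kind. Consequently,
$$\mathbb P(\text{phase }t\text{ ends at an irregular transcript})\le\varepsilon/n\qquad(t<n). \tag{9}$$

### D.3 Replacing the Other Party

Suppose that one of Bob's phases begins at $\pi$, and let $U$ be the entire string that he sends in it. Put $\hat p(u\mid\pi)=\mathbb P_\pi(U=u\mid\mathcal A_\pi)$.

Define a law $\hat{\mathbb P}$ of $(X,V,\Pi)$ as follows. The pair $(X,V)$ and Alice's rules are unchanged, but each of Bob's phases is drawn from $\hat p$. Let $\tau$ be the position of the bit that makes Alice inactive, or the last position if she stays active.

**Lemma 14.** *The laws of $(X,V,\Pi_{\le\tau})$ under $\mathbb P$ and $\hat{\mathbb P}$ are at distance $O(\sqrt\varepsilon)$.*

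*Proof.* For a phase of Bob beginning at $\pi$, define vectors $f(X)$ and $g(V)$ by
$$f_u(X)=\sqrt{\mathbb P_\pi(U=u\mid X)},\qquad g_u(V)=\sqrt{\mathbb P_\pi(U=u\mid V)}.$$
Since $U$ is generated from $Y$, the number $g_u(V)^2$ is also the probability of $u$ given $(X,V)$. With $i_\pi=I_\pi(U;V\mid X)$, we get
$$\sum_u\operatorname{res}_\pi f_u\le\mathbb E_\pi|f(X)-g(V)|^2\le i_\pi .$$

Suppose that Alice's preceding phase ended at a regular $\pi$. Summing (7) over $u$ and using the choice of $\zeta_t$ gives $\sum_u\operatorname{var}_\pi f_u\le2i_\pi+\varepsilon/n$. For the first phase, the same bound follows from (3).

Every nonnegative random variable $\xi$ satisfies $\mathbb E(\xi-\sqrt{\mathbb E\xi^2})^2\le2\operatorname{Var}\xi$. Applying this to each $f_u$, conditionally on $\mathcal A_\pi$, yields
$$\mathbb E_\pi\Big[1_{\mathcal A_\pi}\big|g(V)-\sqrt{\hat p}\big|^2\Big]\le2i_\pi+4\sum_u\operatorname{var}_\pi f_u\le10\,i_\pi+4\varepsilon/n .$$
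At an irregular $\pi$, the left side is at most $2$.

By (9) and the chain rule, the expected sum of these quantities over Bob's phases is at most $10\,I(\Pi;V\mid X)+6\varepsilon$. By (6), a complete transcript has probability at most $e^{3T}A_\pi(x)p_B(\pi)$ on inputs $(x,y)$, and $\sum_\pi A_\pi(x)p_B(\pi)=1$. Thus (B2) gives $I(\Pi;V\mid X)\le\varepsilon$.

Apply Lemma 13 with $Z_0=(X,V)$ and one step per phase, replacing every bit after $\tau$ by a blank. Alice's phases have the same conditional laws under both measures and contribute nothing. ∎

### D.4 The Buffer Predicts Poorly

Let $J$ be a set of positions at which Alice speaks, and let $q(u\mid\pi,V)$ be any positive prediction probabilities for those bits. Define their advantage over $p$ by
$$K_t=\sum_{j\in J,\ j\le t}\log\frac{q(\Pi_j\mid\Pi_{<j},V)}{p(\Pi_j\mid\Pi_{<j})},\qquad K^*=\max_{0\le t\le\tau}K_t .$$

**Lemma 15.** *We have $\mathbb P(K^*>3\sqrt\varepsilon S)=O(\sqrt\varepsilon)$ and $\mathbb EK^*=O(\sqrt\varepsilon S)$.*

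*Proof.* Put $\theta=\sqrt\varepsilon S$, so that $e^{-\theta}\le1/\theta\le\sqrt\varepsilon$. Let $\tilde p(u\mid\pi)$ be the law of the next bit given $\pi$ under $\hat{\mathbb P}$. Write $K_t=K_t'+K_t''$, where $K'$ uses the ratios $q/\tilde p$ and $K''$ uses $\tilde p/p$.

Under $\mathbb P$, the process $e^{K''}$ is a martingale in the filtration of the transcript. Hence $\mathbb P(\max_tK_t''>\theta)\le\sqrt\varepsilon$.

Let $\hat p_B(\pi)$ be the product of the terms $\hat p$ over Bob's phases. Under $\hat{\mathbb P}$, the transcript is generated from $X$, with probabilities at most $e^{3S}p_A(\pi)\hat p_B(\pi)$. By (B1), its mutual information with $V$ is at most $\varepsilon S$. Therefore
$$\hat{\mathbb P}\Big(\log\frac{\hat{\mathbb P}(\Pi\mid V)}{\hat{\mathbb P}(\Pi)}>\theta\Big)\le\frac{\varepsilon S+1}{\theta}\le2\sqrt\varepsilon .$$
Under the product of the $\hat{\mathbb P}$-marginals of $\Pi$ and $V$, the process $e^{K'}$ is a martingale. Changing measure gives
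$$\hat{\mathbb P}\big(\max_tK_t'>2\theta\big)\le2\sqrt\varepsilon+e^{\theta}e^{-2\theta}\le3\sqrt\varepsilon .$$
For $t\le\tau$, Lemma 14 transfers this bound to $\mathbb P$ at a cost of $O(\sqrt\varepsilon)$. This proves the first claim.

For the second, conditional independence and (6) give
$$\mathbb P(\pi\mid V)\le e^{3S}\,p_A(\pi)\,\mathbb E[B_\pi(Y)\mid V].$$
Without the factor $e^{3S}$, the right side is the law of the transcript when Alice always uses $p$. Under that law $e^K$ is a martingale. Hence $\mathbb P(K^*>3S+\lambda)\le e^{-\lambda}$ for all $\lambda\ge0$. Integrating the tail gives
$$\mathbb EK^*\le3\theta+3S\cdot O(\sqrt\varepsilon)+1=O(\sqrt\varepsilon S).\qquad∎$$

Lemmas 14 and 15 also hold with the parties exchanged. No analogue of (3) is needed for Bob, because each of Alice's phases follows one of his.

### D.5 Both Parties Stay Active

**Lemma 16.** *Under $\mathbb P$, the probability that either party becomes inactive is $O(\sqrt\varepsilon)$.*

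*Proof.* We bound, for each of the four counters, the probability that it is the first to exceed its limit. By symmetry, it suffices to treat Alice's two.

*The cleaning counter.* Apply Lemma 15 to her cleaning bits, with
$$q(u\mid\pi,V)=\mathbb E_\pi[\psi(u\mid X)\mid V,\mathcal A_\pi].$$
Fair bits change neither $L^{\rm c}$ nor $K$. At an irregular $\pi$, the expected increment of the stopped process $K_{t\wedge\tau}$ is
$$\mathbb E_\pi\big[1_{\mathcal A_\pi}\mathrm{KL}(q\,\|\,p)\big]\ge\tfrac29(\operatorname{var}_\pi\varphi-\operatorname{res}_\pi\varphi)\ge\tfrac19\operatorname{var}_\pi\varphi .$$
Here we used (8) and the failure of (7). The expected increment of $L^{\rm c}$ is at most $\frac12\operatorname{var}_\pi\varphi$. The final value of the counter therefore satisfies $\mathbb EL^{\rm c}\le\frac92\mathbb EK_\tau=O(\sqrt\varepsilon S)$. Since $\mathbb Ee^{-L^{\rm c}}=1$,
$$\mathbb P(L^{\rm c}>S)\le(\mathbb EL^{\rm c}+1)/S=O(\sqrt\varepsilon).$$

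*The base counter.* Couple the base and modified protocols on the same inputs, so that their base bits agree up to and including the moment when a party first becomes inactive. Let $q$ be the law, in the base protocol, of Alice's next bit given $V$ and the past. Let $\Xi_t$ be the running sum of $\log(\psi/q)$ over her bits in the base protocol.

Then $\Xi$ is a submartingale and $\mathbb Ee^{-\Xi_n}=1$. Given the past, each of her bits $U$ is independent of $Y$ conditionally on $V$. So $H(U\mid V,\text{past})\le H(U\mid Y,\text{past})$, and
$$\mathbb E\,\Xi_n\le\sum_U\big(H(U\mid Y,\text{past})-H(U\mid X,\text{past})\big)\le2\varepsilon S,$$
because the sum is her information cost. Doob's inequality now gives $\mathbb P(\max_t\Xi_t>S/2)=O(\varepsilon)$.

Apply Lemma 15 to her base bits with this $q$. If $L^{\rm b}$ is the first counter to exceed its limit, then at that moment $S<L^{\rm b}=\Xi+K$. One of $\Xi$ and $K$ then exceeds $S/2$. Since $S/2\ge3\sqrt\varepsilon S$, this has probability $O(\sqrt\varepsilon)$. ∎

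### D.6 Combining the Two Simulations

By Lemmas 14 and 16, the law of $(X,\Pi)$ in the modified protocol is within $O(\sqrt\varepsilon)$ of its law when Bob is replaced by his simulator $\hat p_B$. Likewise, the law of $(Y,\Pi)$ is within $O(\sqrt\varepsilon)$ of its law when Alice is replaced by her simulator $\hat p_A$.

We finish with the cut-and-paste identity of [1]. Put $\bar A_\pi=\mathbb EA_\pi(X)$ and $\bar B_\pi=\mathbb EB_\pi(Y)$, and consider four probability vectors on complete transcripts:
$$\mu_1=\bar A\,\hat p_B,\qquad\mu_2=\hat p_A\bar B,\qquad\mu_3=\bar A\bar B=\mathbb Q_\Pi,\qquad\mu_4=\hat p_A\hat p_B .$$
The first two are within $O(\sqrt\varepsilon)$ of $\mathbb P_\Pi$. Since $\mu_1\mu_2=\mu_3\mu_4$ entrywise,
$$|\sqrt{\mu_3}-\sqrt{\mu_4}|^2=|\sqrt{\mu_1}-\sqrt{\mu_2}|^2\le\|\mu_1-\mu_2\|_1=O(\sqrt\varepsilon).$$
By Cauchy–Schwarz,
$$\|\mu_1-\mu_3\|_1\le\|\mu_1-\sqrt{\mu_1\mu_2}\|_1+\|\sqrt{\mu_3\mu_4}-\mu_3\|_1=O(\varepsilon^{1/4}).$$

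Given $\Pi=\pi$, the input $X$ has the same law under $\hat{\mathbb P}$ and $\mathbb Q$, namely its prior reweighted by $A_\pi$. Hence $\mathrm{TV}(\mathbb P_{X\Pi},\mathbb Q_{X\Pi})=O(\varepsilon^{1/4})$ for the modified protocol. The same argument gives this bound for $(Y,\Pi)$.

Whether Alice becomes inactive is determined by $(X,\Pi)$, and whether Bob does is determined by $(Y,\Pi)$. By Lemma 16, both therefore stay active with probability $1-O(\varepsilon^{1/4})$ under $\mathbb Q$ as well as under $\mathbb P$. Under either input law, the coupling of Section D.5 makes the base bits of the two protocols equal on that event. The base protocol thus satisfies $\mathrm{TV}(\mathbb P_{X\Pi},\mathbb Q_{X\Pi})=O(\varepsilon^{1/4})$. ∎
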